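# Stable spectra with unstable synapses: the capacity of real and imaginary codes in linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a network keep a memory while all of its synapses drift? Susman, Brenner and Barak proposed that imaginary eigenvalues of the connectivity are better suited to this than real ones. We turn the proposal into a capacity theorem for $N$ linear neurons driven by isotropic noise, under slow, additive, pair-based plasticity with an arbitrary timing window.

Under every such rule, synaptic noise randomizes the eigenvectors of a bounded, stable network. The eigenvalues can persist. Every equilibrium of the weights that is linearly stable up to rotations is a normal matrix, and we bound the number of these equilibria when weights, rule parameters and relaxation times are polynomial in $N$. Real spectra hold $O(\log^3N)$ bits. If frequencies may exceed decay rates by a factor $N^a$, the capacity is $N^{a+o(1)}$ bits for $0<a\le1$, and $(\frac{a-1}{2}+o(1))N\log_2N$ bits for $a>1$.

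Purely imaginary spectra attain this capacity under fixed-lag Hebbian plasticity and strong decorrelating homeostasis. They survive sufficiently weak synaptic noise, of a strength independent of $N$, for a time $e^N$, long after the synapses have lost all correlation with their initial values.

---

Synaptic strengths change even when nothing is being learned, by amounts comparable to those caused by activity [1, 2]. A lasting memory must therefore rest on some feature of the connectivity that outlives the individual weights.

Susman, Brenner and Barak [3] suggested looking for this feature in the complex plane. Stability restricts the real parts of eigenvalues, so homeostasis must act on them, but it need not touch the imaginary parts. In their simulations, two homeostatic rules erased real-coded memories and spared imaginary-coded ones. They presented the general principle as an intuition and did not prove it.

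Two questions remain. First, a component that homeostasis ignores still accumulates noise. What can be kept once the noise has replaced every weight? Second, is the advantage of imaginary coding specific to the rules that were tested? Wei and Koulakov [4] showed that noise-driven spike-timing-dependent plasticity (STDP) can stabilize the strength of a real-coded memory, so a fair comparison must allow the best rule for each code. Other models maintain cell assemblies by reactivation [5], or preserve function while the representation drifts [6, 7]. These studies also concern particular rules.

Here we address both questions for all pair-based rules in a linear network. Eigenvectors cannot be protected, but eigenvalues can. The number of positions at which a rule can hold an eigenvalue is polylogarithmic along the real axis, and grows linearly along the imaginary axis. A rule built from STDP and decorrelation fills the imaginary positions and keeps them for an exponentially long time.

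## Results

We consider the rate network of [3], linearized about the origin and driven by independent white noise of equal strength in each neuron:

$$d\mathbf x=(W-I)\mathbf x\,du+\sqrt2\,d\mathbf w(u).$$

The connectivity $W$ is *stable* if its eigenvalues have real part less than 1. Activity then has stationary correlations $G(s)=\langle\mathbf x(u)\mathbf x(u-s)^T\rangle$, and we write $C=G(0)$.

Plasticity is slow and responds to these averages, as in [4, 8, 9]. On its own time scale $t$,

$$dW=F(W)\,dt+\frac{\sigma}{\sqrt N}\,dB,\qquad F(W)=\gamma I-\beta W+\int_{\mathbb R}G(s)\,K(ds). \tag{1}$$

The entries of $B$ are independent Brownian motions. A *rule* consists of real numbers $\gamma,\beta$ and a finite signed measure $K$, the timing window, whose total variation we denote by $|K|$. This class contains dissipation, Hebbian and anti-Hebbian learning, STDP with any integrable window, and the linear form of the decorrelating homeostasis of [3, 10].

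Throughout, $\|\cdot\|$ is the operator norm. For matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Proofs are in S1–S5.

**Fluctuations erase eigenvectors under every rule.** The rule commutes with rotations: $F(OWO^T)=OF(W)O^T$ for orthogonal $O$. It therefore has no means of opposing a slow rotation of the connectivity.

Fix $R,\delta>0$. Let $\zeta$ be the first time at which $\|W\|\ge R$ or an eigenvalue has real part at least $1-\delta$. Let $\mu_t$ be the law of $W(t)$, with all paths having $\zeta\le t$ sent to one extra point. Let $\bar\mu_t$ be the law obtained by then applying an independent uniform rotation from $SO(N)$. We measure the overlap with the initial weights by

$$q(t)=\frac{\langle W(t),W(0)\rangle-\operatorname{tr}W(t)\operatorname{tr}W(0)/N}{NR^2}.$$

**Theorem 1.** *For every rule, every fixed $W(0)$, $N\ge3$ and $\sigma,t,r>0$, the relative entropy satisfies*

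$$\mathrm{KL}(\mu_t\,\|\,\bar\mu_t)\le\frac{2\pi^2N^2R^2}{\sigma^2t}.$$

*Moreover, with an absolute constant $c$,*

$$\Pr\big(\zeta>t,\ q(t)\ge r\big)\le\frac{c}{r^2}\Big(\frac{R^2}{\sigma^2t}+\frac1{N^2}\Big).$$

The overlap thus disappears on the time scale $R^2/\sigma^2$. For $t\gg N^2R^2/\sigma^2$, the connectivity cannot be distinguished from a random rotation of itself. This applies equally to Hopfield patterns and to the memory planes of [3]. A longer-lived memory must be a rotation-invariant feature.

**Stable states are sets of eigenvalues.** An *equilibrium* is a stable matrix $W$ with $F(W)=0$. Its rotations are also equilibria, so the linearization $DF(W)$ vanishes on

$$\mathcal T_W=\{\Omega W-W\Omega:\ \Omega^T=-\Omega\}.$$

We call $W$ a *memory state with rate $\varepsilon>0$* if all eigenvalues of $DF(W)$, acting on matrices modulo $\mathcal T_W$, have real part at most $-\varepsilon$. In other words, every small perturbation other than a rotation is repaired. We count memory states up to orthogonal conjugation.

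A matrix has about $N^2/2$ rotation-invariant parameters, most of which describe its non-normal structure. One might hope to store information there. The next result rules this out.

Write an eigenvalue as $\lambda=1-\xi+i\omega$, where $\xi>0$ is the decay rate of its mode and $\omega$ is the frequency. Define

$$\Phi(\lambda)=\gamma-\beta\lambda+\frac1\xi\int e^{-|s|\xi+is\omega}\,K(ds). \tag{2}$$

**Theorem 2.** *The following hold for every rule.*

*(a) Every equilibrium belongs to a connected set of equilibria with the same spectrum that contains a normal matrix.*

*(b) Every memory state is normal, and each of its eigenvalues $\lambda$ is a zero of $\Phi$. If the state has rate $\varepsilon$, the linearization of $\dot\lambda=\Phi(\lambda)$ at this zero has eigenvalues with real part at most $-\varepsilon$. For real $\lambda$, the linearization is taken along the real axis.*

A memory state is therefore a placement of $N$ eigenvalues in attracting zeros of $\Phi$, which we call *slots*. The stored information is the number of eigenvalues in each slot.

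Eq. (2) also explains the effect of homeostasis seen in [3]. For pure decorrelation, $F=h(I-C)$, it gives $\Phi=h(1-1/\xi)$. Real parts are driven to zero, and the whole imaginary axis is neutral.

**Real-coded memory has few slots.** The integral in Eq. (2) is the Fourier transform of the window, smoothed over a frequency range $\xi$. A mode can thus resolve its own position only on the scale of its distance from instability. Along the real axis this distance grows as one moves away from the stability boundary, so that few distinct positions are available. Along the imaginary axis it stays constant.

To make this quantitative, fix $\Lambda\ge2$. A rule is *$\Lambda$-bounded* if $|\gamma|,|\beta|,|K|\le\Lambda$. A memory state is *$\Lambda$-bounded* if $\|W\|\le\Lambda$ and if its rate and all its decay rates $\xi$ are at least $1/\Lambda$. The *quality* of an eigenvalue is $|\omega|/\xi$.

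**Theorem 3.** *Fix a $\Lambda$-bounded rule and $Q\ge0$, and consider all eigenvalues of all its $\Lambda$-bounded memory states. With an absolute constant $c$:*

- *the real eigenvalues take at most $c\log^2\Lambda$ distinct values;*
- *the eigenvalues of quality at most $Q$ take at most $c(1+Q)\log^3\Lambda$ distinct values.*

The bound holds however the window is designed. It allows strong inhibition and modes that are polynomially close to instability. To exceed a polylogarithmic number of slots, the modes must oscillate many times before they decay.

**STDP holds an imaginary spectrum for an exponential time.** We now combine decorrelation with an anti-symmetric Hebbian window concentrated at one lag, an idealization used by Yoon and Kim [11]:

$$F(W)=h(I-C)+\frac e2\big(G(1)-G(1)^T\big). \tag{3}$$

On the imaginary axis this rule gives $\dot\omega=\sin\omega$. Homeostasis confines eigenvalues to the axis, and STDP divides the axis into slots at the odd multiples of $\pi$.

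Write $W=A+S$ for the anti-symmetric and symmetric parts. To show that no fine tuning is involved, we allow an arbitrary adapted drift $P(t)$ to be added to Eq. (1).

**Theorem 4.** *There is an absolute constant $c_0$ with the following property. Let $N$ be even, $R\ge\pi+1$, $0<\eta\le1$ and $h\ge c_0R^{19}/\eta^2$. Choose any frequencies $\omega_1,\dots,\omega_{N/2}$ from $\{\pi,3\pi,5\pi,\dots\}\cap[0,R-1]$, with repetitions allowed.*

*(a) Every anti-symmetric matrix with eigenvalues $\pm i\omega_k$ is a memory state of rule (3), with rate 1.*

*(b) Let $W(0)$ be anti-symmetric, with its $k$-th frequency within $\eta/4$ of $\omega_k$ for each $k$. Suppose that $\sigma\le\eta/400$, and that $\|P(t)\|\le\eta/40$ whenever $\|A\|\le R$ and $\|S\|\le1/4$. For any $T\ge1$, with probability at least $1-2hTe^{-3N}$, the following hold for all $t\le T$. The disc of radius $\eta$ around each slot contains the same number of eigenvalues of $W(t)$ as it did initially, and*

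$$\sup_{s\ge0}\ \Big|\frac1N\operatorname{tr}G(s)-\frac{2e^{-s}}N\sum_k\cos(\omega_ks)\Big|\le\eta. \tag{4}$$

The theorem concerns the full dynamics of all $N^2$ weights, including the non-normal perturbations that noise creates. The drift $P$ can represent dissipation at a rate $\beta\le\eta/(80R)$, or a window whose width is a small multiple of $\eta/R$. For fixed $R$ and $\eta$, no parameter depends on $N$.

Take $P=0$, $\sigma>0$, $T=e^N$, and $h$ at most polynomial in $N$. Theorems 1 and 4 then apply together. From a polynomial time until an exponential one, the connectivity has no preferred orientation, and each synapse is about equally likely to be positive or negative. Over the same period, the slot occupancies do not change. By Eq. (4), the memory is expressed as a stable waveform in the autocorrelation of spontaneous activity.

**The capacity of real and imaginary codes.** For a given class of memory states, define the *capacity* as $\log_2$ of the number of $\Lambda$-bounded states in the class, maximized over $\Lambda$-bounded rules.

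**Corollary 5.** *Let $\Lambda=N^b$ with $b>0$ fixed, and let $N\to\infty$ through even integers.*

*(a) The capacity of states with real spectrum is $O(\log^3N)$. The capacity of all states is $O(N\log N)$.*

*(b) Fix $a$ with $0<a<b/19$. The capacity of states whose eigenvalues have quality at most $N^a$ is*

$$N^{a+o(1)}\quad(a\le1),\qquad\qquad\Big(\frac{a-1}2+o(1)\Big)N\log_2N\quad(a>1).$$

*Both rates are attained by purely imaginary spectra under rule (3). For $\sigma\le1/400$, each of these states keeps its slot occupancies until time $e^N$, with probability tending to one.*

## Discussion

Within the class of Eq. (1), the principle proposed in [3] holds in a form that does not depend on the rule. With polynomial resources, imaginary spectra support of order $N\log N$ bits in stable states, and no rule gives real spectra more than order $\log^3N$. Stability is indeed the cause: it confines the spectrum to a half-plane, and plasticity has fine resolution only near the boundary of that half-plane. A related advantage of complex eigenvalues is known for the expressive power of state-space models with fixed weights [12].

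The results also limit the principle. What endures is the list of frequencies, while the planes that carry them drift. Likewise, a rule can stabilize the strength of a real-coded pattern, as in [4], but in our setting it cannot stop the pattern from changing. Keeping spatial patterns requires an ingredient that breaks rotational symmetry, such as a neuronal or synaptic nonlinearity.

Several restrictions should be kept in mind. We assumed linear neurons, isotropic noise and averaged plasticity, and the multiplicative rate-control rule of [3] lies outside our class. The upper bounds count linearly stable equilibria. They do not cover moving attractors of the weights, or states that exist only in the presence of noise. We took the imprinted memory as an initial condition and did not analyze its acquisition. Finally, a large capacity needs large weights, precise timing and strong homeostasis. The exponent 19 comes from crude estimates.

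The mechanism suggests a signature to look for in long recordings. Oscillation frequencies should cluster at values set by the plasticity window, and the power in each cluster should remain stable while the corresponding spatial modes drift.

## Methods

*Correlations.* For stable $W$,

$$C=2\int_0^\infty e^{u(W-I)}e^{u(W-I)^T}du,\qquad G(s)=e^{s(W-I)}C,\qquad G(-s)=G(s)^T\qquad(s\ge0).$$

Hence $F$ is smooth on the open set of stable matrices, and Eq. (1) has a unique solution until it leaves this set.

Suppose that $W$ is normal and $Wv=\lambda v$. Then $W^Tv=\bar\lambda v$ and $Cv=v/\xi$, so

$$F(W)v=\Phi(\lambda)v. \tag{5}$$

*Probabilistic tools.* Besides Girsanov's theorem, we use three standard facts.

(i) For probability measures $\mu,\nu$ and an event $\mathcal E$, we have $\mu(\mathcal E)\log\frac1{\nu(\mathcal E)}\le\mathrm{KL}(\mu\|\nu)+\log2$.

(ii) If $f$ is $L$-Lipschitz on $SO(N)$ in the Frobenius norm, then under Haar measure $\Pr(f\ge\mathbb Ef+r)\le e^{-(N-2)r^2/(24L^2)}$ [13, Theorem 5.17].

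(iii) For each $t>0$, $\Pr\big(\sup_{u\le t}\|B(u)\|>8\sqrt{Nt}\big)\le2e^{-3N}$. Indeed, the norm is at most twice the maximum of $y^TBz$ over a $1/4$-net of at most $81^N$ pairs of unit vectors. Each $y^TBz$ is a standard Brownian motion, so the probability is at most $81^N\cdot2e^{-8N}$.

# Supplementary information

## S1. Drift of eigenvectors

We prove Theorem 1 by rotating the trajectory slowly, in the spirit of entropy arguments for continuous symmetries [14].

Write $O\in SO(N)$ as $e^\Omega$, with $\Omega$ anti-symmetric and $|\Omega|^2\le\pi^2N$. For $0\le u\le t$, set

$$W'(u)=e^{u\Omega/t}\,W(u)\,e^{-u\Omega/t}.$$

This process has the same initial value and the same exit time as $W$. Since $F$ commutes with rotations, $W'$ solves Eq. (1) with a rotated Brownian motion and the extra drift $(\Omega W'-W'\Omega)/t$. Before $\zeta$, this drift has Frobenius norm at most $2R|\Omega|/t$.

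Let $\mu_t^O$ be the image of $\mu_t$ under conjugation by $O$. Girsanov's theorem for the stopped processes gives

$$\mathrm{KL}(\mu_t^O\|\mu_t)\le\frac N{2\sigma^2}\cdot t\cdot\frac{4R^2|\Omega|^2}{t^2}\le\kappa:=\frac{2\pi^2N^2R^2}{\sigma^2t}.$$

Conjugating both measures by $O^{-1}$ shows that $\mathrm{KL}(\mu_t\|\mu_t^{O^{-1}})\le\kappa$. Averaging over $O$ and using convexity of relative entropy gives the first claim.

For the second, fix $W$ with $\|W\|\le R$. When $N\ge3$, the Haar average of $OWO^T$ is $(\operatorname{tr}W/N)I$. The overlap of $OWO^T$ with $W(0)$ therefore has mean zero. It is $2/\sqrt N$-Lipschitz in $O$, because $|W(0)|\le R\sqrt N$. By (ii),

$$\bar\mu_t(q\ge r)\le e^{-N(N-2)r^2/96}.$$

Fact (i) now gives $\mu_t(q\ge r)\le96(\kappa+\log2)/(N(N-2)r^2)$, as required. ∎

## S2. Normality of memory states

The main step is to show that a non-normal equilibrium lies on a curve of equilibria along which its norm decreases. Minimizing the norm over a similarity class is a classical device [15].

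For a matrix $D$, put $C_D=2\int_0^\infty e^{u(W-I)}De^{u(W-I)^T}du$ and

$$\mathcal M_W(D)=(\gamma I-\beta W)D+\int_{s\ge0}e^{s(W-I)}C_D\,K(ds)+\int_{s<0}C_D\,e^{|s|(W-I)^T}K(ds).$$

Thus $F(W)=\mathcal M_W(I)$. The map $\mathcal M_W$ is linear. It is built from left multiplications by functions of $W$ and right multiplications by functions of $W^T$. Consequently, for invertible $V$,

$$\mathcal M_W(WDW^T)=W\mathcal M_W(D)W^T,\qquad\mathcal M_{VWV^{-1}}(VDV^T)=V\mathcal M_W(D)V^T.$$

Let $W$ be an equilibrium. The first identity gives $\mathcal M_W(I+\theta WW^T)=0$ for all $\theta\ge0$. Apply the second with $V_\theta=(I+\theta WW^T)^{-1/2}$. It shows that every matrix

$$W_\theta=V_\theta WV_\theta^{-1}$$

is an equilibrium, with the same spectrum as $W$.

The tangent to this curve at $\theta=0$ is $Z=-\frac12(WW^TW-WWW^T)$. Cyclicity of the trace gives

$$\langle Z,W\rangle=-\tfrac14\,|WW^T-W^TW|^2. \tag{6}$$

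*Proof of Theorem 2(a).* The equilibria with a given characteristic polynomial form a closed set. On each connected component, $|W|$ attains a minimum. By Eq. (6), a minimizer is normal.

*Proof of Theorem 2(b).* We have $DF(W)Z=0$. Every element of $\mathcal T_W$ is orthogonal to $W$, since rotations preserve $|W|$. If $W$ is not normal, Eq. (6) shows that $Z\notin\mathcal T_W$. Then $DF(W)$ has the eigenvalue zero modulo $\mathcal T_W$, and $W$ is not a memory state.

Now let $W$ be a memory state, and let $Wv=\lambda v$ with $|v|=1$. Eq. (5) gives $\Phi(\lambda)=0$.

If $\lambda$ is real, take $v$ real and consider the perturbations $Y=wvv^T$ with $w\in\mathbb R$. Otherwise consider $Y=wvv^*+\overline{wvv^*}$ with $w\in\mathbb C$. In both cases $W+Y$ is normal, and its eigenvalue on $v$ is $\lambda+w$. By Eq. (5), this line or plane of perturbations is invariant under $DF(W)$, which acts on it as the linearization of $\Phi$.

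Finally, $Y^T$ commutes with $W$, so $Y$ is orthogonal to $\mathcal T_W$. The eigenvalues of the linearization of $\Phi$ are therefore eigenvalues of $DF(W)$ modulo $\mathcal T_W$. ∎

## S3. Counting slots

We count zeros by polynomial approximation and Bézout's theorem, a method used extensively by Yomdin [16]. All implied constants in this section are absolute.

**Lemma.** *Let $m\in\{1,2\}$ and $L\ge2$. Let $p$ be a holomorphic map from the polydisc of radius 4 in $\mathbb C^m$ to $\mathbb C^m$, real on real arguments and bounded by $L$. Then $p$ has $O(\log^mL)$ zeros in $[-1,1]^m$ at which $|\det Dp|\ge1/L$.*

*Proof.* By Cauchy's estimates, the first two derivatives of $p$ are $O(L)$ on $[-2,2]^m$. At a zero $z$ of the stated kind, $J=Dp(z)$ satisfies $\|J^{-1}\|=O(L^2)$.

Take $r=c_1L^{-3}$ with $c_1$ small. On the ball of radius $r$ about $z$, we have $\|J^{-1}Dp-I\|\le1/4$. So $p$ is injective there, and the balls of radius $r/3$ about distinct such zeros are disjoint.

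The Taylor polynomial $p_d$ of degree $d$ differs from $p$ by $O(Ld^22^{-d})$ in $C^1([-2,2]^m)$. For a suitable $d=O(\log L)$, the map $y\mapsto y-J^{-1}p_d(y)$ is therefore $1/2$-Lipschitz on the ball of radius $r/3$, and it moves $z$ by at most $r/6$.

This map has a fixed point in the ball, which is a nondegenerate zero of $p_d$. By Bézout's theorem, $p_d$ has at most $d^m$ nondegenerate zeros. ∎

*Proof of Theorem 3.* Regard $\xi\Phi$ as a map from $(\xi,\omega)$ to $\mathbb R^2$. Its components are polynomials of degree at most two, plus

$$\int e^{-|s|\xi}\cos(s\omega)\,K(ds)\qquad\text{and}\qquad\int e^{-|s|\xi}\sin(s\omega)\,K(ds).$$

Both integrals are holomorphic and bounded by $|K|$ on the complex domain $\operatorname{Re}\xi>|\operatorname{Im}\omega|$. This domain contains the polydisc of radius $\xi_0/2$ about any real point $(\xi_0,\omega_0)$ with $\xi_0>0$.

The eigenvalues in question satisfy

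$$1/\Lambda\le\xi\le\Lambda+1,\qquad|\omega|\le\min(Q\xi,\Lambda).$$

Cover this region by squares with centers $(\xi_0,\omega_0)$ and half-side $\xi_0/8$, where $\xi_0$ runs through the values $(9/8)^j/\Lambda$. There are $O(\log\Lambda)$ values of $\xi_0$, and each needs $O(1+Q)$ squares.

Rescale one square to $[-1,1]^2$. Then $\xi\Phi$ becomes a map $p$ that is holomorphic on the polydisc of radius 4 and is $O(\Lambda^3)$ there. By Theorem 2(b), a non-real eigenvalue in the square is a zero of $p$ at which

$$|\det Dp|=(\xi\xi_0/8)^2\,|\det D\Phi|\ge c_2\Lambda^{-6},$$

with $c_2>0$ absolute. The lemma, with $L=O(\Lambda^6)$, allows $O(\log^2\Lambda)$ such points per square.

For real eigenvalues, set $\omega=0$ and use the lemma with $m=1$. This gives $O(\log\Lambda)$ points in each of $O(\log\Lambda)$ intervals. Summing proves both bounds. ∎

## S4. Lifetime of an imaginary spectrum

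Write $\operatorname{Sym}$ and $\operatorname{Asym}$ for symmetric and anti-symmetric parts, and put $\Gamma=C-I$. Rule (3) reads

$$F=-h\Gamma+\operatorname{Asym}(e^WC).$$

The equation $(W-I)C+C(W-I)^T=-2I$ gives

$$\Gamma=2\int_0^\infty e^{-2u}e^{uW}Se^{uW^T}du.$$

For anti-symmetric $A_0$, let $\operatorname{ad}Y=A_0Y-YA_0$, and define

$$\mathcal LY=2\int_0^\infty e^{-2u}e^{uA_0}Ye^{-uA_0}du=2(2-\operatorname{ad})^{-1}Y.$$

Then $\|\mathcal LY\|\le\|Y\|$. If $\|S\|\le1/4$, we have $\|e^{uW}\|\le e^{u/4}$, and Duhamel's formula gives $\|e^{uW}-e^{uA_0}\|\le ue^{u/4}\|W-A_0\|$. Hence

$$\|\Gamma\|\le\tfrac43\|S\|,\qquad\|\Gamma-\mathcal LS\|\le2\|W-A_0\|\,\|S\|,\qquad\|e^WC-e^A\|\le3\|S\|. \tag{7}$$

*Proof of Theorem 4(a).* Let $A_0$ have eigenvalues $\pm i\omega_k$. Then $e^{A_0}=-I$ and $C=I$, so $F(A_0)=0$.

An anti-symmetric perturbation $Y$ leaves $C$ unchanged, and

$$DF(A_0)Y=-\int_0^1e^{uA_0}Ye^{-uA_0}du.$$

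Differences of eigenvalues of $A_0$ are multiples of $2\pi i$. The right-hand side is therefore minus the orthogonal projection of $Y$ onto the anti-symmetric matrices that commute with $A_0$. The kernel of this projection is $\mathcal T_{A_0}$.

For a symmetric perturbation $Y$, the symmetric part of $DF(A_0)Y$ is $-h\mathcal LY$. The linearization is thus block triangular. Modulo $\mathcal T_{A_0}$, its eigenvalues are $-1$ and numbers $-2h/(2-i\Delta)$ with $\Delta$ real and $|\Delta|\le2R$. The latter have real part at most $-h/(1+R^2)\le-1$. ∎

*Proof of Theorem 4(b).* We control the noise on two families of time intervals, and then argue deterministically.

*Step 1: decay of symmetric perturbations.* For $\|A_0\|\le R$, we claim that

$$\|e^{-t\mathcal L}Y\|\le3R\,e^{-t/(9R^2)}\|Y\|. \tag{8}$$

With respect to the operator norm on matrices, $\operatorname{ad}$ generates a group of isometries and has norm at most $2R$. So $(z-\operatorname{ad})^{-1}$ has norm at most 1 on the boundary of the rectangle with vertices $\pm1\pm i(2R+1)$.

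On this boundary, $\operatorname{Re}\frac2{2-z}\ge\frac1{9R^2}$, and its length is at most $16R$. Cauchy's formula for the function $e^{-2t/(2-z)}$ gives Eq. (8).

*Step 2: the noise.* Set

$$\rho=\frac\eta{2000R^4},\qquad t_1=\frac{9R^2\log(12R)}h.$$

For large $c_0$ we have $1/h\le\sqrt{t_1}\le\rho/(1000R^4)$. Cover $[0,T]$ by consecutive intervals of length 1, and also by consecutive intervals of length $t_1$. There are at most $hT$ intervals in all.

On an interval starting at $t_0$, put $\nu(t)=\sigma(B(t)-B(t_0))/\sqrt N$. By (iii), outside an event of probability $2hTe^{-3N}$,

$$\|\nu\|\le8\sigma\ \text{ on every unit interval},\qquad\|\nu\|\le\sqrt{t_1}\ \text{ on every short interval}.$$

Assume these bounds from now on. Let $\tau$ be the first time at which $\|S\|=\rho$, or at which an ordered eigenvalue of the Hermitian matrix $-iA$ is at distance $\eta/2$ from its assigned value $\pm\omega_k$.

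Before $\tau$ we have $\|A\|\le R$. By Eq. (7), the drift of $A$ is $\sinh A+E$, where

$$\|E\|\le3\rho+\eta/40.$$

In particular, this drift has norm at most 2. Steps 3 and 4 concern times up to $\min(\tau,T)$.

*Step 3: the symmetric part stays small.* On a short interval, take $A_0=A(t_0)$. Then

$$\|W-A_0\|\le\rho+2t_1+\sqrt{t_1}\le2\rho.$$

The matrix $\tilde S=S-\operatorname{Sym}\nu$ satisfies

$$\dot{\tilde S}=-h\mathcal L\tilde S-h\mathcal L\operatorname{Sym}\nu-h(\Gamma-\mathcal LS)+\operatorname{Sym}P.$$

By Eq. (7), the last three terms have total norm at most $h\sqrt{t_1}+4h\rho^2+1$. Variation of constants and Eq. (8) give

$$\|S(t)\|\le3R\,e^{-h(t-t_0)/(9R^2)}\|S(t_0)\|+55R^3\sqrt{t_1}+108R^3\rho^2.$$

The last two terms sum to at most $\rho/(8R)$. At $t=t_0+t_1$, the coefficient of $\|S(t_0)\|$ equals $1/4$.

Since $S(0)=0$, induction gives $\|S\|\le\rho/(6R)$ at the start of every short interval. It follows that $\|S\|\le\rho/2+\rho/8<\rho$ throughout.

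*Step 4: frequencies stay in their slots.* On a unit interval, put $\tilde A=A-\operatorname{Asym}\nu$. The map $\sinh$ is 1-Lipschitz in operator norm on anti-symmetric matrices. Hence $H=-i\tilde A$ satisfies

$$\|\dot H-\sin H\|\le\chi:=3\rho+\eta/40+8\sigma$$

almost everywhere.

For small $\theta>0$, the function $y\mapsto y+\theta\sin y$ is increasing, so it preserves the order of eigenvalues. By Weyl's inequality, each ordered eigenvalue $y$ of $H$ satisfies $|\dot y-\sin y|\le\chi$ almost everywhere.

Its distance $d$ from its assigned odd multiple of $\pi$ is at most $\eta/2+8\sigma<1$. Therefore

$$\dot d\le-\sin d+\chi\le-d/2+\chi.$$

Let $D(t)$ be the largest such distance for $-iA(t)$. Passing from $\tilde A$ back to $A$ costs at most $8\sigma$, and $\chi+8\sigma\le\eta/12$. Thus

$$D(t)\le e^{-(t-t_0)/2}D(t_0)+\eta/12.$$

Since $e^{-1/2}/4+1/12<1/4$, induction gives $D\le\eta/4$ at integer times and $D\le\eta/3$ throughout. Together with Step 3, this proves $\tau>T$.

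*Step 5: read-out.* Since $A$ is normal, every eigenvalue of $A+\theta S$, for $0\le\theta\le1$, lies within $\rho$ of an eigenvalue of $A$. It therefore lies strictly inside one of the disjoint discs of radius $\eta$ around the slots. By continuity in $\theta$, the matrices $W$ and $A$ have the same number of eigenvalues in each disc.

Finally, $G(s)=e^{-s}e^{sW}C$ and $\|e^{sW}C-e^{sA}\|\le(\frac43+s)e^{s/4}\rho$. The error in Eq. (4) is therefore at most

$$\big(\tfrac43+s\big)e^{-3s/4}\rho+se^{-s}\eta/3\le\eta.\qquad∎$$

## S5. Capacity

We prove Corollary 5. A real normal matrix is determined by its spectrum up to orthogonal conjugation. Suppose that a rule has $n_0$ real slots and $n_1$ slots in the upper half-plane in the range considered. By Theorem 2, the number of memory states is at most

$$(N+1)^{n_0}\binom{n_1+N/2}{N/2}.$$

Theorem 3 gives $n_0=O(\log^2N)$, which proves the bound for real spectra. Every eigenvalue of a $\Lambda$-bounded state has quality at most $\Lambda^2$. So $n_1$ is always polynomial in $N$, and the total capacity is $O(N\log N)$.

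If the quality is at most $N^a$, then $n_1=O(N^a\log^3N)$. For $a\le1$, the logarithm of the count is at most $(n_0+n_1)\log_2(N+1)\le N^{a+o(1)}$. For $a>1$, it is at most

$$\frac N2\log_2N^{a-1}+O(N\log\log N).$$

For the lower bounds, use rule (3) with $R=N^a+1$, $\eta=1$ and $h=c_0R^{19}$. Since $b>19a$, the rule and its states are $\Lambda$-bounded for large $N$. There are $n=N^a/(2\pi)+O(1)$ available frequencies, and Theorem 4(a) provides

$$\binom{n+N/2-1}{N/2}$$

distinct memory states. The base-2 logarithm of this number is at least a constant times $N^a$ for $a\le1$. For $a>1$, it equals $\frac N2\log_2N^{a-1}+O(N)$. The lifetime statement is Theorem 4(b) with $T=e^N$. ∎
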